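# A Two-Threshold Theorem for Independence-in-Cut, with Applications in Small Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random graph has the independence-in-cut property of Costa and Barros if the links crossing any one cut are mutually independent. We ask how much of the graph this property determines when all links have the same probability $p$. For every fixed graph $H$ we find the density at which such a graph *can* contain $H$ and, up to a polylogarithmic factor, the density at which it *must*. For the triangle these densities are $n^{-3/2}$ and $n^{-1/2}$, whereas independent links give $n^{-1}$. We then show that the $s$-$t$ capacity equals the smaller terminal degree with high probability whenever $np\to\infty$. At bounded degree the cuts need not determine the capacity. For some $c>1$ we construct a clustered network that has exactly the law of $G(n,c/n)$ on every cut, and yet has capacity zero with high probability.

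## I. Introduction

The rate at which a source can communicate with its terminals is governed by the minimum cut of the network [2]. In a random network this quantity is usually bounded one cut at a time [3]. Costa and Barros [1] observed that such arguments only need the links crossing each single cut to be independent. They called this *independence-in-cut*, and stressed that it is weaker than independence of all links.

How much weaker is it? Suppose a network agrees in law with the Erdős–Rényi graph $G(n,p)$ on each of its exponentially many cuts. A balanced cut contains half of all possible links, so one might expect the whole network to resemble $G(n,p)$. This question does not seem to have been studied. For networks with a common link probability, we obtain the following answers.

- *A Two-Threshold Theorem:* For every fixed graph $H$ we give explicit exponents $\gamma(H)\le\beta(H)$. A copy of $H$ becomes possible at density $n^{-\beta(H)}$. It becomes unavoidable at density $n^{-\gamma(H)}$, up to a polylogarithmic factor. For cliques on at least three nodes and for odd cycles, both thresholds differ from the Erdős–Rényi threshold by a power of $n$.
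- *Clustering and Capacity:* At every constant mean degree, independence-in-cut is compatible with a clustering coefficient bounded away from zero. At mean degrees slightly above 1, where $G(n,p)$ is supercritical, it is also compatible with zero capacity. When the mean degree diverges, the capacity is the smaller terminal degree with high probability.
- *Dual Radio Networks:* These are offered in [1] as an example with dependent links. We point out that they do not have the property unless their link probability is 0 or 1.

The threshold for a fixed subgraph in $G(n,p)$ is due to Erdős and Rényi and to Bollobás [4]. The work closest to ours is that of Alon and Nussboim [5] on $k$-wise independent graphs. They show that this threshold is preserved for large $k$ and can be undercut for small $k$. Our method also gives the exact earliest threshold in their model (Remark 2). Brody, Devlin, Dudeja and Rivkin [6] propose lower and upper thresholds for graphs in which each link depends on boundedly many others, and leave the lower threshold for subgraphs open there. Lengler et al. [7] study connectivity when disjoint links are independent. Independence-in-cut is a different kind of condition: it constrains very large sets of links, yet allows dependence within every odd cycle.

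For cliques, our second threshold is the one familiar from the Kohayakawa–Łuczak–Rödl conjecture, proved in [8], [9]. The usual application of those results to a random graph needs the probability of containing a given large non-bipartite graph. Independence-in-cut does not determine that probability, so we argue differently.

Section II states and proves the main theorem. Section III treats clustering and capacity, Section IV treats dual radio networks, and Section V concludes.

## II. Main Result

Graphs on $[n]=\{1,\dots,n\}$ are identified with their edge sets, and $\pi$ denotes the law of $G(n,p)$. We write *whp* for "with probability tending to 1 as $n\to\infty$". Copies of a graph need not be induced.

**Definition 1.** A random graph $G$ on $[n]$ belongs to $\mathcal I(n,p)$ if, for every $S\subseteq[n]$, the pairs between $S$ and $[n]\setminus S$ are present independently, each with probability $p$.

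In [1] the source and terminals are fixed and only the relay nodes are partitioned. Definition 1 implies that version for every choice of source and terminals. Conversely, with equal link probabilities, that version implies Definition 1 for the graph on the relay nodes.

By inclusion–exclusion, $G\in\mathcal I(n,p)$ if and only if
$$
P(B\subseteq G)=p^{|B|}\quad\text{for every bipartite edge set } B. \tag{1}
$$
Two operations preserve the property. We can raise the density by taking the union with an independent Erdős–Rényi graph. We can also place independent graphs with the property and density $p$ on disjoint node sets, and fill in the other pairs independently with probability $p$.

Fix a graph $H=(V,E)$ with $h$ nodes and $f\ge1$ edges. A set $W\subseteq V$ *contains* an edge if it contains both ends, and $e(W)$ is the number of such edges.

**Definition 2.** Let $\rho(H)$ be the minimum of $|V(F)|/|E(F)|$ over subgraphs $F\subseteq H$ with at least one edge. Let $\beta(H)$ be the same minimum over bipartite $F$. For an odd cycle $C$ of $H$ and a set $U$ with $V(C)\subseteq U\subseteq V$, put
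$$
r(C,U)=\max\left\{\frac{|U|-|W|}{e(U)-e(W)}\;:\;W\subsetneq U,\ W\text{ contains an edge of }C\right\},
$$
where a zero denominator gives $\infty$. Let $\gamma(H)$ be the minimum of $\rho(H)$ and all the numbers $r(C,U)$.

Thus $0<\gamma\le\rho\le\beta$, and $n^{-\rho}$ is the threshold for $H$ in $G(n,p)$ [4]. The three exponents coincide when $H$ is bipartite. Some other values follow.

| $H$ | $\beta$ (possible) | $\rho$ (Erdős–Rényi) | $\gamma$ (unavoidable) |
|---|---|---|---|
| $K_3$ | $3/2$ | $1$ | $1/2$ |
| $K_4$ | $1$ | $2/3$ | $2/5$ |
| $K_h$, $h\ge3$ | $h/\lfloor h^2/4\rfloor$ | $2/(h-1)$ | $2/(h+1)$ |
| $C_h$, $h$ odd | $h/(h-1)$ | $1$ | $(h-2)/(h-1)$ |

**Theorem 1.** *Let $H$ be fixed, let $K=\max\{h,2^f\}+1$, and let $p=p(n)$.*

*(a) If $pn^{\beta}\to0$, then every $G\in\mathcal I(n,p)$ is $H$-free whp.*

*(b) If $pn^{\beta}\to\infty$, then some $G\in\mathcal I(n,p)$ contains $H$ whp.*

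*(c) If $p\le n^{-\gamma}(\ln n)^{-K}$, then some $G\in\mathcal I(n,p)$ is $H$-free whp.*

*(d) If $p\ge n^{-\gamma}(\ln n)^{K}$, then every $G\in\mathcal I(n,p)$ contains $H$ whp.*

The proof rests on four lemmas. The first plants a copy of $H$ and cancels its effect on all cuts at once.

**Lemma 1.** *There is $a=a(H)>0$ such that, whenever $n\ge h$ and $n^{-\beta}\le p\le1/2$, some $G\in\mathcal I(n,p)$ contains $H$ with probability at least $a$.*

*Proof.* For $J\subseteq E$, let $\kappa_J=\sum_B(-1)^{|B\setminus J|}$, summed over bipartite $B$ with $J\subseteq B\subseteq E$. Then $\kappa_J=0$ unless $J$ is bipartite. Exchanging the order of summation gives
$$
\sum_{J\supseteq I}\kappa_J=1\quad\text{for every bipartite }I\subseteq E. \tag{2}
$$

Let $\phi:V\to[n]$ be a uniformly random injection. Let $R$ be an independent copy of $G(n,p)$ with the pairs of $\phi(E)$ deleted. The graph $R\cup\phi(J)$ has density
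$$
Y_J(G)=\frac{P_\phi\big(G\cap\phi(E)=\phi(J)\big)}{p^{|J|}(1-p)^{f-|J|}}
$$
with respect to $\pi$.

We bound $\mathbb E_\pi Y_J^2$ for bipartite $J$. Take injections $\phi,\psi$ whose images share $w$ nodes, and let $j=|\phi(J)\cap\psi(J)|$. These $j$ edges form a copy of a bipartite subgraph of $H$ on at most $w$ nodes, so $\beta j\le w$. Under $\pi$, the joint probability of $G\cap\phi(E)=\phi(J)$ and $G\cap\psi(E)=\psi(J)$ is therefore at most $2^fp^{-j}\le2^fn^w$ times the product of the two probabilities. Two independent random injections share $w$ nodes with probability at most $\binom hw(h/n)^w$. Hence
$$
\mathbb E_\pi Y_J^2\le2^f(1+h)^h .
$$

Put $M=2^{2f+1}(1+h)^h$. Let $\mathcal A$ be the event that $Y_J(R\cup\phi(J))\le M$ for all bipartite $J$. The mean of $Y_J(R\cup\phi(J))$ is $\mathbb E_\pi Y_J^2$, so Markov's inequality gives $P(\mathcal A)\ge1/2$. For all $J\subseteq E$ define
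$$
\nu_J(G)=P\big(\mathcal A\text{ and }R\cup\phi(J)=G\big).
$$
For bipartite $J$, this is at most $Y_J(G)\pi(G)$, and it vanishes when $Y_J(G)>M$. Thus $\nu_J\le M\pi$. With $b=1/(M\sum_J|\kappa_J|)$, it follows that
$$
\nu=\pi+b\Big(\nu_E-\sum_J\kappa_J\nu_J\Big)
$$
satisfies $\nu\ge b\nu_E\ge0$.

Let $B$ be a bipartite edge set on $[n]$. For fixed $\phi$ and $R$, the set $I=\{e\in E:\phi(e)\in B\}$ is bipartite. Moreover, $B\subseteq R\cup\phi(J)$ if and only if $B\setminus\phi(E)\subseteq R$ and $I\subseteq J$. By (2), the measures $\nu_E$ and $\sum_J\kappa_J\nu_J$ give equal mass to $\{G\supseteq B\}$. So $\nu$ satisfies (1), and the case $B=\emptyset$ shows that it is a probability measure. It gives mass at least $b/2$ to graphs containing $H$. ∎

The second lemma lets us destroy odd cycles without affecting any cut. It is a hypergraph form of Shearer's construction [10]. Sharper results on the underlying polynomial appear in [11], [12]. We include the short proof of the version we need.

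**Lemma 2.** *Let $\mathcal F$ be a family of nonempty subsets of a finite set $\Omega$, and call a set free if it contains no member of $\mathcal F$. Suppose each element shares a member of $\mathcal F$ with at most $\Delta$ other elements, where $\Delta\ge1$. If $0\le q\le1/(4\Delta)$, there is a random free set $X\subseteq\Omega$ with $P(B\subseteq X)=q^{|B|}$ for every free $B$.*

*Proof.* For disjoint $I,S\subseteq\Omega$, let $Z(I,S)=\sum_T(-q)^{|T|}$, summed over $T\subseteq S$ with $I\cup T$ free. We prove by induction on $|S|$ that $Z(I,S)\ge0$ and
$$
(1-2q)\,Z(I,S-x)\le Z(I,S)\le Z(I,S-x)\qquad(x\in S). \tag{3}
$$
The case $S=\emptyset$ is clear. Otherwise put $S'=S-x$, so that
$$
Z(I,S)=Z(I,S')-qZ(I+x,S').
$$
Let $N$ be the set of elements of $S'$ that share a member of $\mathcal F$ with $x$. Then $Z(I+x,S'\setminus N)$ equals $Z(I,S'\setminus N)$ if $I+x$ is free, and is zero otherwise. By induction,
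$$
0\le Z(I+x,S')\le Z(I+x,S'\setminus N)\le Z(I,S'\setminus N)\le(1-2q)^{-\Delta}Z(I,S')\le2Z(I,S').
$$
This gives (3) and completes the induction.

Now set
$$
P(X=I)=q^{|I|}Z(I,\Omega\setminus I)=\sum_{B\supseteq I,\ B\text{ free}}(-1)^{|B\setminus I|}q^{|B|}.
$$
These numbers are nonnegative and vanish unless $I$ is free. By Möbius inversion, their sum over $I\supseteq B$ is $q^{|B|}$ for every free $B$, including $B=\emptyset$. ∎

For part (d) we shall build $H$ in bipartite stages. Different stages may be strongly dependent, so each stage must succeed simultaneously for all relevant outcomes of the earlier ones. The failure probability needed for this comes from the following inequality.

**Lemma 3 (Talagrand's inequality, from [13]).** *Choose a random subset of a finite set by including elements independently. Let $\mathcal G,\mathcal B$ be families of subsets and let $\tau\ge0$. Suppose every $X\in\mathcal G$ has weights $\ell_x\ge0$, not all zero, such that*
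$$
\sum_{x\in X\triangle Y}\ell_x\ge\tau\Big(\sum_x\ell_x^2\Big)^{1/2}\quad\text{for all }Y\in\mathcal B .
$$
*Then $P(\mathcal G)P(\mathcal B)\le\exp(-\tau^2/4)$.*

Fix disjoint sets $V_a\subseteq[n]$, $a\in V$, each of size $m=\lfloor n/h\rfloor$, and numbers $p_e\in(0,1]$, $e\in E$. A *tuple* is a map $\phi$ with $\phi(a)\in V_a$ for all $a\in V$. For $D\subseteq E$ and $W\subseteq V$, put
$$
N_D(W)=m^{|W|}\prod_{e\in D,\ e\subseteq W}p_e .
$$

**Definition 3.** A family $\mathcal H$ of tuples is *$(D,A)$-regular* if:

1. $|\mathcal H|\ge N_D(V)/A$;
2. for every $W\subseteq V$, at most $A\,N_D(V)^2/N_D(W)$ ordered pairs of members agree exactly on $W$;
3. for every $W\subseteq V$, the members have at most $A\,N_D(W)$ distinct restrictions to $W$.

Its *support* is the edge set $\bigcup_{\phi\in\mathcal H}\phi(D)$.

The family of all tuples is $(\emptyset,1)$-regular. Conditions 2 and 3 pass to subfamilies. This lets us amplify a second moment estimate by Talagrand's inequality, a standard device (see [14]).

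**Lemma 4.** *For every $A\ge1$ there is $A'=A'(A,H)\ge1$ with the following property. Let $\mathcal H$ be $(D,A)$-regular, let $\emptyset\ne L\subseteq E\setminus D$, and put $D'=D\cup L$. Suppose $N_{D'}(W)\ge\Phi\ge A'$ for every $W$ containing an edge of $L$. For each $ab\in L$, include each pair between $V_a$ and $V_b$ in a set $X$ with probability $p_{ab}$, all independently. Then, with probability at least $1-2\exp(-\Phi/A')$, the family*
$$
\mathcal H_X=\{\phi\in\mathcal H:\phi(L)\subseteq X\}
$$
*has a $(D',A')$-regular subfamily.*

*Proof.* Put $N=N_{D'}(V)$, $A_*=2^{h+3}A$ and $A'=2^{h+6}fA^2A_*$. We have $\mathbb E|\mathcal H_X|\ge N/A$.

Two tuples agreeing exactly on $W$ share precisely the pairs $\phi(e)$ with $e\subseteq W$. So the expected number of such ordered pairs of tuples in $\mathcal H_X$ is at most $AN^2/N_{D'}(W)$. A restriction to $W$ survives only if its pairs from $L$ lie in $X$, so the expected number of restrictions is at most $AN_{D'}(W)$. Two tuples survive independently unless they agree on an edge of $L$, so
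$$
\operatorname{Var}|\mathcal H_X|\le2^hAN^2/\Phi .
$$

Let $\mathcal G$ be the set of $X$ for which $|\mathcal H_X|\ge N/(2A)$ and $\mathcal H_X$ satisfies conditions 2 and 3 for $(D',A_*)$. By Chebyshev's inequality, the first requirement fails with probability at most $2^{h+2}A^3/\Phi\le1/4$. By Markov's inequality, the others fail with total probability at most $2^{h+1}A/A_*=1/4$. Hence $P(\mathcal G)\ge1/2$.

Let $\mathcal B$ be the set of $Y$ for which $\mathcal H_Y$ has no $(D',A_*)$-regular subfamily. Take $X\in\mathcal G$, and let $\ell_x$ count the $\phi\in\mathcal H_X$ with $x\in\phi(L)$. For $Y\in\mathcal B$, the family $\mathcal H_X\cap\mathcal H_Y$ satisfies conditions 2 and 3. It must therefore have fewer than $N/A_*\le N/(4A)$ members. Consequently
$$
\sum_{x\in X\setminus Y}\ell_x\ge|\mathcal H_X\setminus\mathcal H_Y|\ge\frac N{4A}.
$$
On the other hand, condition 2 gives $\sum_x\ell_x^2\le f2^hA_*N^2/\Phi$. So Lemma 3 applies with $\tau^2=4\Phi/A'$, and $P(\mathcal B)\le2\exp(-\Phi/A')$. Since $A'\ge A_*$, the lemma follows. ∎

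*Proof of Theorem 1.*

**(a)** Let $F\subseteq H$ be a bipartite graph attaining $\beta$. By (1), the expected number of copies of $F$ is at most $(pn^\beta)^{|E(F)|}\to0$.

**(b)** Since the density can be raised, we may assume $p\le1/2$. Let $n'=\max\{h,\lceil p^{-1/\beta}\rceil\}$, so that $n'=o(n)$. Place independent graphs from Lemma 1 on $\lfloor n/n'\rfloor$ disjoint sets of size $n'$, and fill in the remaining pairs independently. The result is $H$-free with probability at most $(1-a)^{\lfloor n/n'\rfloor}\to0$.

**(c)** If $\gamma=\rho$, take $G(n,p)$. Otherwise $\gamma=r(C,U)$ for some $C$ and $U$. Let $F$ be the subgraph induced on $U$, let $p_0=n^{-\gamma}$, and sample $\Gamma$ from $G(n,p_0)$. By the definition of $r(C,U)$,
$$
n^{|U|-|W|}\,p_0^{\,e(U)-e(W)}\le1\quad\text{whenever }W\subseteq U\text{ contains an edge of }C. \tag{4}
$$

Fix an edge $ab$ of $C$ and distinct nodes $x,y\in[n]$. Let $X$ count the embeddings of $F$ in $\Gamma$ with $a\mapsto x$ and $b\mapsto y$. Expand $\mathbb EX^k$ as a sum over sequences of injections $\phi_1,\dots,\phi_k$.

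Given $\phi_1,\dots,\phi_{i-1}$, let $Q$ consist of $x$, $y$ and the images of these maps, so that $|Q|\le kh$. For a given $W\supseteq\{a,b\}$, at most $(kh)^{|W|}n^{|U|-|W|}$ maps $\phi_i$ have $\phi_i^{-1}(Q)=W$. Each uses at least $e(U)-e(W)$ new pairs. Applying (4) and summing over $W$ at each step gives
$$
\mathbb EX^k\le(1+kh)^{hk}.
$$
With $k=\lceil3\ln n\rceil$, Markov's inequality yields $P\big(X>3(1+kh)^h\big)\le n^{-3}$.

Let $\mathcal F$ consist of the edge sets $\phi(C)$, over all embeddings $\phi$ of $F$ in $\Gamma$. By a union bound over $ab$, $x$ and $y$, whp $\mathcal F$ satisfies the hypothesis of Lemma 2 on $\Omega=\Gamma$ with $\Delta=O((\ln n)^h)$. For large $n$ we have $q:=p/p_0\le1/(4\Delta)$.

When the hypothesis holds, choose $G\subseteq\Gamma$ by Lemma 2. This graph contains no member of $\mathcal F$, hence no copy of $F$ or of $H$. When it fails, keep each edge of $\Gamma$ independently with probability $q$. Bipartite sets are free, so in both cases $P(B\subseteq G\mid\Gamma)=q^{|B|}$ for every bipartite $B\subseteq\Gamma$. Averaging over $\Gamma$ gives (1).

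**(d)** Let $n$ be large, put $\omega=(\ln n)^2$, and list the edges of $H$ as $e_1,\dots,e_f$. Set
$$
p_{e_i}=m^{-\gamma}\omega^{2^{i-1}}\le p .
$$
For each $ab\in E$, keep each edge of $G$ between $V_a$ and $V_b$ independently with probability $p_{ab}/p$. Call the resulting graph $G'$. If $L\subseteq E$ is bipartite, so is the set of all pairs between $V_a$ and $V_b$ with $ab\in L$. On these pairs, $G'$ therefore has the product law of Lemma 4.

*Step 1: dividing $E$ into levels.* We have
$$
N_E(W)=m^{|W|-\gamma e(W)}\,\omega^{\sigma(W)},\qquad\sigma(W)=\sum_{e_i\subseteq W}2^{i-1}. \tag{5}
$$
Only finitely many exponents occur, and $\sigma(W)$ determines the edges inside $W$. Hence, for large $n$, unequal values of $N_E$ differ by a factor of at least $\omega$, and sets with equal values contain the same edges.

For $e\in E$, let $\Phi(e)=\min_{W\supseteq e}N_E(W)$, attained at a set $U_e$. This set plays the role of the closure of $e$ in the sense of Shelah and Spencer [15]. Let $\Phi_1<\dots<\Phi_k$ be the values of $\Phi$, and put
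$$
L_j=\{e:\Phi(e)=\Phi_j\},\qquad D_j=L_1\cup\dots\cup L_j .
$$
Set $D_0=\emptyset$ and $\Phi_0=1$. Since $\gamma\le\rho$, (5) gives $\Phi_1\ge\omega$. Thus $\Phi_{j+1}\ge\omega\Phi_j$ for $0\le j<k$.

*Step 2: every level is bipartite.* Fix $e\in L_j$ and put $U=U_e$. For each $e'\in L_j$ we have $N_E(U_{e'})=N_E(U)$, so $U$ contains $e'$.

Suppose $L_j$ contains an odd cycle $C$. Since $r(C,U)\ge\gamma$, some $W\subsetneq U$ containing an edge of $C$ satisfies $|U|-|W|\ge\gamma(e(U)-e(W))$. Write $N_E(U)/N_E(W)$ using (5). The exponents of $m$ and $\omega$ are both nonnegative. The first is positive if $e(U)=e(W)$, and the second is positive otherwise. Hence $N_E(W)<N_E(U)=\Phi_j$. This is impossible, because $W$ contains an edge of $L_j$.

*Step 3: supports are small.* If $e\in D_j$, every edge $e'$ inside $U_e$ has $\Phi(e')\le\Phi(e)$, and so lies in $D_j$. Therefore $N_{D_j}(U_e)=\Phi(e)\le\Phi_j$. By condition 3, the support of a $(D_j,A)$-regular family has at most $fA\Phi_j$ edges. So there are at most $n^{2fA\Phi_j}$ possible supports.

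*Step 4: adding the levels in order.* Let $A_0=1$ and $A_{j+1}=A'(A_j,H)$. We claim that whp $G'$ contains the support of a $(D_j,A_j)$-regular family. This is trivial for $j=0$.

Assume the claim for $j$. For each possible support, fix in advance one $(D_j,A_j)$-regular family with that support. By Step 2, Lemma 4 applies to each of these deterministic families, with $L=L_{j+1}$ and with $X$ the corresponding part of $G'$. We may take $\Phi=\Phi_{j+1}$, because $N_{D_{j+1}}\ge N_E$. By Step 3, the probability that the conclusion fails for at least one family is at most
$$
2\exp\big(2fA_j\Phi_j\ln n-\Phi_{j+1}/A_{j+1}\big)\to0 .
$$
This estimate involves no conditioning on the earlier levels. Whp one of the fixed families has its support in $G'$, and that family then has a $(D_{j+1},A_{j+1})$-regular subfamily supported in $G'$. This proves the claim.

Regular families are nonempty and $D_k=E$, so whp $G'$ contains $H$. ∎

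**Remark 1.** For triangles the gap between (c) and (d) can be reduced to a factor $O(\ln n)$. In (c), take $p_0=\sqrt{\ln n/n}$. Whp any two nodes of $\Gamma$ have at most $6\ln n$ common neighbours, so $\Delta=12\ln n$ suffices. Triangles can thus be avoided whp for $p\le1/(48\sqrt{n\ln n})$.

Conversely, let $p\ge(1+\delta)\sqrt{\ln n/(2n)}$ with $\delta>0$ fixed. Two given nodes have no common neighbour with probability $(1-p^2)^{n-2}=o(p)$. So whp only $o(n^2p)$ pairs lack one. Pairwise independence gives at least $n^2p/4$ edges whp, and hence a triangle.

**Remark 2.** Parts (a) and (b) hold with the same proofs if "bipartite" is replaced by "having at most $k$ edges". The earliest threshold for $H$ among $k$-wise independent graphs is therefore $n^{-\beta_k}$, where $\beta_k$ is the minimum of $|V(F)|/|E(F)|$ over $F\subseteq H$ with $1\le|E(F)|\le k$. For $K_h$, Theorem 6 of [5] undercuts the Erdős–Rényi threshold with $k=h-2$. It follows that the threshold can be undercut exactly when $k<\binom h2$.

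## III. Small-World Networks

### A. A Class of Clustered Networks

We measure clustering by the probability that $a$ and $b$ are linked, given that both are linked to a third node $v$. In $G(n,c/n)$ this probability tends to zero. We now construct a network with the same law on every cut in which it does not.

**Definition 4.** Fix $c>0$, and put $p=c/n$ and $\epsilon=1/(35+4c^2)$. Let $G$ be a graph on $[n]$ with edge indicators $x_e$. For a set $T$ of three nodes, let $\xi_T=1$ if every node of $T$ has at most one neighbour outside $T$, and $\xi_T=0$ otherwise. Put
$$
w_T=\epsilon p^2\,\xi_T\prod_{e\subseteq T}\frac{x_e-p}{p(1-p)},\qquad Z_S=\sum_{\mathcal T}\prod_{T\in\mathcal T}w_T,
$$
where $\mathcal T$ ranges over families of disjoint triples in $S$, including the empty family. The *clustered network* $G_c$ has law $\pi(G)Z_{[n]}(G)$.

**Lemma 5.** *For large $n$, every $Z_S$ is positive, and this remains true if any of the weights $w_T$ are replaced by zero. Moreover, $G_c$ is well defined and belongs to $\mathcal I(n,c/n)$.*

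*Proof.* A negative weight occurs only if $\xi_T=1$ and $T$ spans two edges or none. The weight is then $-\epsilon/(1-p)$ or $-\epsilon p^2/(1-p)^3$, respectively.

In the first case $T$ is a path whose middle node has degree at most 3 and whose ends have degree at most 2. A node of degree 3 lies in at most three such paths, and a node of smaller degree lies in at most $1+4=5$. So the negative weights at any node have total absolute value at most
$$
\frac{\epsilon(5+c^2/2)}{(1-p)^3}\le\frac1{7(1-p)^3}\le\frac4{27}.
$$

We use the classical induction for polymer systems [16] to show that $Z_S\ge\frac23Z_{S-v}>0$ for $v\in S$. It starts from $Z_\emptyset=1$. For $v\in T\subseteq S$, the induction hypothesis gives $0<Z_{S\setminus T}\le\frac94Z_{S-v}$. Hence
$$
Z_S=Z_{S-v}+\sum_{v\in T\subseteq S}w_TZ_{S\setminus T}\ge\Big(1-\frac4{27}\cdot\frac94\Big)Z_{S-v}=\frac23Z_{S-v}.
$$
The same argument works when some weights are set to zero.

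Now let $\mathcal T$ be a family of disjoint triples, and let $e$ be a pair inside one of them. None of the indicators $\xi_T$, $T\in\mathcal T$, depends on $x_e$. Since $\mathbb E_\pi(x_e-p)=0$,
$$
\mathbb E_\pi\Big[g\prod_{T\in\mathcal T}w_T\Big]=0\quad\text{whenever }g\text{ does not depend on }x_e. \tag{6}
$$
A bipartite set $B$ misses a pair in every triple. So for $g=\mathbf 1[B\subseteq G]$, only the empty family contributes to $\mathbb E_\pi[gZ_{[n]}]$. This proves (1), and $B=\emptyset$ shows that the total mass is 1. ∎

### B. Clustering and Capacity

For fixed distinct nodes $s$ and $t$, let $C_{s;t}$ be the minimum number of edges crossing a cut that separates them. For $c>1$, the graph $G(n,c/n)$ has a giant component whp, so $P(C_{s;t}\ge1)$ is bounded away from zero. The next theorem shows that the laws of the individual cuts do not imply this.

**Theorem 2.** *For every fixed $c>0$ and distinct nodes $v,a,b$,*
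$$
P(ab\in G_c\mid va,vb\in G_c)\to\epsilon(1+c)^3\exp(-3c)>0 .
$$
*Moreover, there is $c_0>1$ such that, for each fixed $c\in(1,c_0)$, the network $G_c$ has $C_{s;t}=0$ whp.*

*Proof.* Let $T=\{v,a,b\}$. By (6), only the families $\emptyset$ and $\{T\}$ contribute to the probability that $T$ is a triangle. That probability is therefore $p^3+\epsilon p^2\,\mathbb E_\pi\xi_T$. Dividing by $p^2$ and using $\mathbb E_\pi\xi_T\to(1+c)^3\exp(-3c)$ gives the first claim.

For the second, fix $k\ge1$, put $\ell=3k-1$, and take distinct nodes $s=v_0,v_1,\dots,v_\ell$. Let $g$ be the indicator that all pairs $v_{i-1}v_i$ are present and all pairs $v_{i-2}v_i$ are absent. By (6), only families made of the triples $T_i=\{v_{i-2},v_{i-1},v_i\}$ contribute to $\mathbb E_\pi[gZ_{[n]}]$.

Let $z_i$ be $Z_{\{v_0,\dots,v_i\}}$ with all other weights set to zero. The probability that $g=1$ in $G_c$ is then $\mathbb E_\pi[gz_\ell]$. When $g=1$,
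$$
z_i=z_{i-1}-\frac{\epsilon\,\xi_{T_i}}{1-p}\,z_{i-3},\qquad z_{-1}=z_0=z_1=1 .
$$
By Lemma 5 the $z_i$ are positive, and hence nonincreasing. Therefore $z_i\le(1-\epsilon\xi_{T_i})z_{i-1}$, and
$$
z_\ell\le\prod_{j=1}^k\big(1-\epsilon\,\xi_{T_{3j-1}}\big).
$$

The $k$ triples in this product are disjoint. Let $\mathcal A_j$ be the event that the nodes of $T_{3j-1}$ meet no edges other than those of the path. It implies $\xi_{T_{3j-1}}=1$. Under $\pi$ conditioned on $g=1$, any $i$ of these events hold together with probability tending to $\exp(-3ci)$. Expanding $\prod_j(1-\epsilon\mathbf 1_{\mathcal A_j})$ gives
$$
\mathbb E_\pi[gz_\ell]\le p^\ell\Big(\big(1-\epsilon\exp(-3c)\big)^k+o(1)\Big).
$$

By (1), the nodes $s$ and $t$ are within distance $\ell$ with probability $O(1/n)$. If they are connected at a larger distance, the first $\ell$ steps of a shortest path give a sequence with $g=1$. Summing over at most $n^\ell$ sequences,
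$$
\limsup_{n\to\infty}P(C_{s;t}\ge1)\le c^{-1}\Big(c^3\big(1-\epsilon\exp(-3c)\big)\Big)^k .
$$
The quantity raised to the power $k$ is continuous in $c$ and is less than 1 at $c=1$. It is therefore less than 1 on some interval $(1,c_0)$. Letting $k\to\infty$ finishes the proof. ∎

For $c>2$, a balanced cut of $G_c$ is a supercritical random bipartite graph. In such a graph, whp a positive fraction of all pairs of nodes are within distance $O(\ln n)$ [17]. In that range $G_c$ has both short paths and nonvanishing clustering, the two features of a small world.

The loss of capacity in Theorem 2 requires bounded mean degree.

**Theorem 3.** *If $d=np\to\infty$, then every $G\in\mathcal I(n,p)$ satisfies $C_{s;t}=\min\{\deg s,\deg t\}=(1+o(1))d$ whp.*

*Proof.* Both degrees are binomial, so whp they are $(1+o(1))d$ and in particular at most $1.1d$. Suppose $C_{s;t}$ is smaller than both. One side of a minimum cut has at most $n/2$ nodes; by symmetry, say it contains $s$. The component of $s$ within that side has $k$ nodes, with $2\le k\le n/2$, and at most $1.1d$ edges leave it.

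Fix a tree on $k$ nodes containing $s$. The tree, together with all pairs from one of its colour classes to the nodes outside the tree, is bipartite. Given that the tree is present, the number of edges from that class to the outside is therefore binomial.

Suppose at most $1.1d$ edges leave the tree's node set, and let $n$ be large.

- If $k\ge3$, the count for the larger class is at most $1.1d$, while its mean is at least $\lceil k/2\rceil(n-k)p\ge\max\{kd/4,\,1.5d\}$.
- If $k=2$, the count for one of the two classes is at most $0.55d$, while its mean is at least $0.75d$.

In either case, a binomial variable with mean at least $kd/4$ is at most $11/15$ of its mean. By Chernoff's bound, the probability that the tree is present with so few outgoing edges is at most $2p^{k-1}\exp(-kd/120)$.

There are $\binom{n-1}{k-1}k^{k-2}\le3^kn^{k-1}$ such trees. Allowing for both terminals, the total probability is at most
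$$
4\sum_{k\ge2}\big(3d\exp(-d/120)\big)^k\to0 .\qquad∎
$$

For comparison, with equal link probabilities Theorem 1 of [1] determines the capacity to first order when $np^2/\ln n\to\infty$.

## IV. Dual Radio Networks

In a dual radio network, each node independently receives a position and a radio type, and these labels determine the links. Lemma 5 of [1] asserts that such networks have the independence-in-cut property. Its proof checks links with a common endpoint and links with no common endpoint, which does not cover four-cycles. The four-cycle argument of Chung, Graham and Wilson [18] shows that the assertion fails.

**Proposition 1.** *Give the nodes independent, identically distributed labels. Link two nodes when a symmetric measurable $\{0,1\}$-valued function $\Lambda$ of their labels equals 1. If the link probability $\mu$ lies in $(0,1)$, then a given four-cycle is present with probability greater than $\mu^4$.*

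*Proof.* Let $\lambda_i$ be the eigenvalues of the integral operator with kernel $\Lambda$. The four-cycle has probability $\sum_i\lambda_i^4$. Testing on the constant function shows that the largest eigenvalue is at least $\mu$. If $\sum_i\lambda_i^4\le\mu^4$, this eigenvalue equals $\mu$ and all others vanish. Then $\mu^2=\sum_i\lambda_i^2=\mathbb E\Lambda^2=\mu$, a contradiction. ∎

All four links of a four-cycle on relay nodes cross a common cut. So a dual radio network with at least four relays and $0<\mu<1$ does not have the property. The same holds for random geometric graphs. Its capacity therefore cannot be deduced from Theorem 1 of [1] in the way proposed there.

## V. Conclusions

With a common link probability, independence-in-cut splits the Erdős–Rényi threshold for a fixed graph $H$ into two. The first, $n^{-\beta(H)}$, is set by the densest bipartite subgraph of $H$. The second, $n^{-\gamma(H)}$ up to logarithms, exceeds the classical threshold when the copies of $H$ can be destroyed through a sparse family of odd cycles. The property fixes the capacity when the mean degree diverges, but it does not fix the mean degree at which positive capacity first appears.

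We have not determined the logarithmic factor in the second threshold, even for triangles. Nor have we determined the largest constant mean degree at which the capacity can vanish whp. Theorem 2 shows that it exceeds 1, and a single balanced cut shows that it is at most 2.
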